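# SUPPORT POINTS OF UNIFORMLY DOMINATING DESIGNS FOR NONLINEAR MODELS WITH TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

Yang and Stufken showed that, in several two-parameter models, every design is dominated in the Loewner ordering by a two-point design. The dominating design depends on the parameter value. We ask when a single design can do this for all values in a region. For Poisson regression with slope in $[\beta_1,\beta_2]\subset(0,\infty)$, two points suffice if and only if $R=\beta_2/\beta_1$ is at most $2.3733\ldots$. For the Michaelis–Menten model, two-point designs that include the largest concentration suffice if and only if a corresponding ratio $R$ is at most $1.9408\ldots$. In both models, the number of support points needed has exact order $\sqrt R$. For the logistic and probit models, two points suffice on a neighborhood of any parameter value with nonzero slope. For the logistic model with an unconstrained design region and positive slopes of bounded ratio, the number needed grows exponentially with the range of the location parameter, and we find its exact order.

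*AMS subject classifications.* Primary 62K05; secondary 62J12.

*Key words and phrases.* Bayesian design, complete class, de la Garza phenomenon, logistic model, Loewner order, maximin design, Michaelis–Menten model, Poisson model.

**1. Introduction.** A design for a nonlinear model is usually chosen after fixing an optimality criterion and a guess of the parameters. Yang and Stufken (2009) showed that much can be said without fixing the criterion. For the logistic, probit, Poisson and Michaelis–Menten models, any design can be replaced by a two-point design whose information matrix is at least as large. Yang (2010), Dette and Melas (2011), Yang and Stufken (2012) and Dette and Schorning (2013) extended this to many other models. In all of these results, the replacement is guaranteed to be better only at the guess.

Bayesian and maximin designs avoid the guess, but are studied one criterion at a time. For particular criteria, the support is known to stay minimal when the uncertainty is small [see, e.g., Chaloner (1993), Dette and Neugebauer (1996) and Dette and Biedermann (2003)]. Braess and Dette (2007) proved that it can become arbitrarily large as the uncertainty increases.

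We ask whether the criterion and the guess can be dropped together. Given a design, is there one two-point design that is at least as informative *at every parameter value in a given region*? If so, two-point designs suffice for every prior on the region and for every criterion that respects the Loewner ordering.

The algebraic construction of Yang and Stufken suggests that the answer is no. It keeps two of the three distinct entries of the information matrix unchanged, and two different designs cannot share these entries on an open set of parameter values. The answer is nevertheless yes, if the region is not too large. For the Poisson and Michaelis–Menten models, we find exactly the parameter intervals on which the classes of Yang and Stufken remain complete. Roughly, the nonlinear parameter must be known to within a factor of two. For larger regions, we determine the number of support points needed up to a constant factor, in these two models and in the logistic model with an unconstrained design region and a bounded ratio of slopes.

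Our strategy is to count the maximizers of certain mixtures of quadratic forms. The exact thresholds come from a third-order differential inequality that all of these mixtures satisfy. The growth rates come from Gaussian quadrature and Jensen's formula.

Section 2 introduces the models and Section 3 the tools. Section 4 treats the Poisson and Michaelis–Menten models, and Section 5 the models for binary data. Section 6 is a short discussion. The computation of the thresholds and the upper bounds for large regions are in the Appendix.

**2. Statistical models and uniform domination.** The design region is a nondegenerate interval that does not depend on $\theta=(\alpha,\beta)$. A design is a probability measure on it with finite support. In each model below, a monotone change of variable $y=y(x)$ brings the information matrix of $\xi=\{(y_i,\omega_i)\}$ into the form

$$I_\xi(\theta)=A^T(\theta)C_\xi(\theta)A(\theta),\tag{2.1}$$

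where $A(\theta)$ is nonsingular and

$$C_\xi(\theta)=\sum_i\omega_i\,k(y_i,\theta)\begin{pmatrix}1&y_i\\ y_i&y_i^2\end{pmatrix}.\tag{2.2}$$

On the $y$-scale the design region is a closed interval $\mathcal Y$.

EXAMPLE 1. For a binary response, let

$$\operatorname{Prob}(Y=1)=P(\alpha+\beta x),\qquad\beta\ne0.\tag{2.3}$$

Then $y=x$ and $k=\Psi(\alpha+\beta x)$, where $\Psi=(P')^2/\{P(1-P)\}$. We consider the logistic model, for which $\Psi(c)=1/\{4\cosh^2(c/2)\}$, and the probit model. The location parameter is $\mu=-\alpha/\beta$.

EXAMPLE 2. For a Poisson response, let

$$\log E(Y)=\alpha+\beta x,\qquad 0<\beta_1\le\beta\le\beta_2,\tag{2.4}$$

with design region $[x_L,x_0]$ or $(-\infty,x_0]$. Here $y=x_0-x$ and $k=e^{-\gamma y}$, with $\gamma=\beta$. Negative slopes are covered by reflecting $x$.

EXAMPLE 3. The Michaelis–Menten model is

$$Y=\frac{\alpha x}{\beta+x}+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2),\quad\alpha>0,\quad0<\beta_1\le\beta\le\beta_2,\tag{2.5}$$

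with design region $[x_L,x_0]$, $x_L>0$, or $(0,x_0]$. Put $y=1/x-1/x_0$ and $\gamma=1/\beta+1/x_0$. The two partial derivatives of the mean span the same space as $(y+\gamma)^{-2}$ and $y(y+\gamma)^{-2}$, so $k=(y+\gamma)^{-4}$.

In Examples 2 and 3, $\mathcal Y$ is $[0,D]$ or $[0,\infty)$, and $y=0$ corresponds to $x_0$. The parameter $\alpha$ plays no role, so we identify the parameter region with the range $[\gamma_1,\gamma_2]$ of $\gamma$. Let $R=\gamma_2/\gamma_1$, that is,

$$R=\frac{\beta_2}{\beta_1}\ \text{ for (2.4)},\qquad R=\frac{\beta_2(\beta_1+x_0)}{\beta_1(\beta_2+x_0)}\ \text{ for (2.5)}.\tag{2.6}$$

Rescaling $y$ moves $[\gamma_1,\gamma_2]$ to any other interval with the same ratio. It also changes $D$, but our results hold for every $D$.

Let $\Theta$ be a compact parameter region. We say that $\eta$ *dominates $\xi$ on $\Theta$* if

$$I_\eta(\theta)\ge I_\xi(\theta)\qquad\text{for all }\theta\in\Theta.$$

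This is equivalent to the same inequality for the matrices (2.2). A design is *undominated* if no other design dominates it on $\Theta$. Let $N(\Theta)$ be the least $N$ such that every design is dominated on $\Theta$ by a design with at most $N$ support points. An undominated design with $n$ support points shows that $N(\Theta)\ge n$.

**3. The main tools.** For $a=(a_0,a_1)$ on the unit circle $\mathbb S$, write $\ell_a(y)=a_0+a_1y$. Let $\mathcal S$ be the convex cone of functions

$$s(y)=\int\ell_a(y)^2k(y,\theta)\,\nu(da,d\theta),\tag{3.1}$$

where $\nu$ is a nonzero finite positive measure on $\mathbb S\times\Theta$. We call $s$ *full* if $\nu$ can be taken at least as large as the product of the uniform distribution on $\mathbb S$ and a measure with support $\Theta$.

Each $s$ is real analytic on the whole line in Examples 1 and 2, and on $(-\gamma_1,\infty)$ in Example 3. It has at most one real zero there. It tends to zero as $y\to\infty$, and in Example 1 also as $y\to-\infty$. Hence $s$ is not constant, and the set $M(s)$ of its maximizers over $\mathcal Y$ is finite and nonempty.

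For a single parameter value, the idea of the first lemma is classical [see Pukelsheim (1993), Chapter 10].

LEMMA 1. *Every design $\xi$ is dominated on $\Theta$ by a design supported on $M(s)$ for some $s\in\mathcal S$.*

PROOF. If $\mathcal Y$ is unbounded, adjoin its points at infinity, where $\ell_a^2k$ extends continuously by zero. For probability measures $\eta$ on $\mathcal Y$ and $\nu$ on $\mathbb S\times\Theta$, consider the payoff $\int s\,d(\eta-\xi)$, with $s$ given by (3.1). By the minimax theorem there is a saddle point $(\eta^*,\nu^*)$, where $\eta$ maximizes and $\nu$ minimizes.

The value is nonnegative, since $\eta=\xi$ is allowed. Taking point masses for $\nu$ shows that $\eta^*$ dominates $\xi$. Also, $\eta^*$ maximizes $\int s\,d\eta$ for the function $s$ defined by $\nu^*$, so it is supported on $M(s)$. □

LEMMA 2. *Suppose that the functions $k(y,\cdot)$, $y\in\mathcal Y$, are linearly independent on $\Theta$. If $s$ is full, then every design $\xi$ supported on $M(s)$ is undominated.*

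PROOF. Let $\eta$ dominate $\xi$. The function $a^T\{C_\eta(\theta)-C_\xi(\theta)\}a$ is continuous and nonnegative, and its $\nu$-integral is $\int s\,d(\eta-\xi)\le0$. It therefore vanishes identically. Taking $a=(1,0)$ and using linear independence gives $\eta=\xi$. □

The independence condition holds in Examples 2 and 3 if $R>1$. It holds for the logistic model if $\Theta$ contains a segment on which $\beta$ is fixed and $\mu$ varies. Indeed, in Example 2 the functions are distinct exponentials, and in the other two cases their analytic continuations have distinct poles.

The next lemma splits a flat maximum into several maxima of equal height.

LEMMA 3. *Let $n\ge1$, $y^*\in\mathcal Y$ and $s_0\in\mathcal S$ satisfy the following conditions:*

(a) *$M(s_0)=\{y^*\}$ and $s_0'(y^*)=\cdots=s_0^{(n)}(y^*)=0$;*

(b) *if $\sum_{j=1}^nc_js^{(j)}(y^*)\ge0$ for all $s\in\mathcal S$, then $c_1=\cdots=c_n=0$;*

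(c) *either $y^*$ is the left endpoint of $\mathcal Y$, or $y^*$ is interior, $n$ is odd and $s_0^{(n+1)}(y^*)<0$.*

*Then some full $s\in\mathcal S$ has exactly $\lfloor n/2\rfloor+1$ maximizers. If $n$ is odd, they are all interior points of $\mathcal Y$.*

PROOF. Take $y^*=0$. By (b), the convex cone of vectors $(s'(0),\ldots,s^{(n)}(0))$ is dense in $\mathbb R^n$. A dense convex subset of $\mathbb R^n$ is the whole space, so

$$\{(s'(0),\ldots,s^{(n)}(0)):s\in\mathcal S\}=\mathbb R^n.\tag{3.2}$$

Let $m>n$ be the order of the first nonvanishing derivative of $s_0$ at $0$. By (a) and (c), there are $r,c>0$ such that

$$s_0^{(n+1)}(y)\le-c|y|^{m-n-1}\qquad\text{for }y\in\mathcal Y,\ |y|\le r.\tag{3.3}$$

For small $\delta>0$, let $z_0\le\cdots\le z_n$ be the points $\delta,\delta,2\delta,2\delta,\ldots$, preceded by a single $0$ if $n$ is even. Then $\prod_i(y-z_i)\ge0$ on $\mathcal Y$. Using divided differences, put

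$$\Delta_\delta s=(s[z_0,z_1],\ldots,s[z_0,\ldots,z_n]).$$

As $\delta\to0$, this tends to $\Delta_0s=(s^{(j)}(0)/j!)_{j=1}^n$.

By (3.2), there are $2n$ members of $\mathcal S$ whose images under $\Delta_0$ are the coordinate vectors and their negatives. For small $\delta$, the convex hull of their images under $\Delta_\delta$ contains a fixed ball about the origin. Fix a full $s_1$, and note that $\Delta_\delta(s_0+\delta^{m-n}s_1)=O(\delta^{m-n})$. We can therefore add to $s_0+\delta^{m-n}s_1$ nonnegative multiples, of size $O(\delta^{m-n})$, of these $2n$ functions to obtain a full $s$ with $\Delta_\delta s=0$. Newton's interpolation formula then gives

$$s(y)-s(z_0)=s[z_0,\ldots,z_n,y]\prod_{i=0}^n(y-z_i).\tag{3.4}$$

Let $y\in\mathcal Y$ with $|y|\le r$. By the Hermite–Genocchi formula, $s_0[z_0,\ldots,z_n,y]=E\,s_0^{(n+1)}(Z)/(n+1)!$, where $Z$ is a convex combination of the $n+2$ arguments with coefficients uniform on the simplex. If $m>n+1$, all arguments are nonnegative and $EZ\ge\delta/(n+2)$. So (3.3) and convexity of powers give, for every $m$,

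$$s[z_0,\ldots,z_n,y]\le-c'\delta^{m-n-1}+O(\delta^{m-n}),$$

uniformly in $y$, with $c'>0$. This is negative for small $\delta$.

On the rest of $\mathcal Y$, the supremum of $s_0$ is less than $s_0(0)$, and $s\to s_0$ uniformly. By (3.4), the maximizers of $s$ are thus exactly the distinct $z_i$. □

Very flat maxima can be built by Gaussian quadrature. Consider three choices of a probability density $w$ and a family $g_u$:

| Case | $w(u)$ | $g_u(t)$ | $\sum_i1/u_i$ |
|---|---|---|---|
| I | $ue^{-u}$ on $(0,\infty)$ | $(1+t)^2e^{-ut}$ | $n/2$ |
| II | $6u(1-u)$ on $(0,1)$ | $(1+t)^2(1+ut)^{-4}$ | $n(n+3)/2$ |
| III | $1$ on $(0,1)$ | $(1+t)(1+ut)^{-2}$ | $n(n+1)$ |

Here $u_1<\cdots<u_n$ are the nodes of the $n$-point Gaussian rule for $w$, whose weights we denote by $w_i>0$. The last column is read off from the linear terms of the orthogonal polynomials, which are ${}_1F_1(-n;2;u)$, ${}_2F_1(-n,n+3;2;u)$ and ${}_2F_1(-n,n+1;1;u)$ [Szegő (1975)].

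In case I we also have $u_n<4n$. This follows from Gershgorin's theorem, since the nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2j$, $1\le j\le n$, and off-diagonal entries $\sqrt{j(j+1)}$, $1\le j<n$.

LEMMA 4. *In each of the three cases, let $s_0=\sum_iw_ig_{u_i}$.*

(i) *We have $s_0(t)<1$ for $t>-1$, $t\neq0$, and $1-s_0$ has a zero of exact order $2n$ at $0$.*

(ii) *If $\sum_{j=1}^{2n-1}c_jg_u^{(j)}(0)\ge0$ for all $u$ in an open interval containing the nodes, then all $c_j$ are zero.*

PROOF. The gamma and beta integrals give $\int g_u(t)w(u)\,du=1$ for $t>-1$. For $t\ne0$, the derivative of order $2n$ of $g_u(t)$ with respect to $u$ is positive. The quadrature error $1-s_0(t)$ is then positive. Next, $g_u^{(j)}(0)$ is a polynomial in $u$ of exact degree $j$. The rule integrates it exactly for $j<2n$ but not for $j=2n$. This proves (i).

The sum in (ii) is a polynomial $q(u)$ of degree less than $2n$, and $\sum_iw_iq(u_i)=0$ by (i). So $q$ has a double zero at each node and vanishes identically. Comparing degrees shows that all $c_j$ are zero. □

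**4. Application to (2.4) and (2.5).** Define $R^*>1$ by requiring that $\tau=(R^*-1)^2/R^*$ be the unique positive root of

$$3\tau^4+8\tau^3+6\tau^2-9=0\qquad\text{for (2.4)},\tag{4.1}$$

$$25\tau^5+50\tau^4+50\tau^3+70\tau^2+22\tau-32=0\qquad\text{for (2.5)}.\tag{4.2}$$

Thus $R^*=2.3733\ldots$ for (2.4) and $R^*=1.9408\ldots$ for (2.5).

Until Theorem 3 we scale so that $\Theta=[1/R,1]$ for (2.4) and $\Theta=[1,R]$ for (2.5). To a polynomial $h(v)=\sum_{j=1}^3h_jv^j$ we attach the operator

$$E_hs(y)=\sum_{j=1}^3(-1)^jh_js^{(j)}(y)\quad\text{for (2.4)},\qquad E_hs(y)=\sum_{j=1}^3\frac{(-1)^jh_j(y+1)^j}{(j+1)!}s^{(j)}(y)\quad\text{for (2.5)}.$$

We also attach the quadratic forms

$$Q_v(X_1,X_2)=h(v)X_1^2+2h'(v)X_1X_2+\rho h''(v)X_2^2,$$

where $\rho=1$ for (2.4) and $\rho=2/3$ for (2.5). We call $h$ a *certificate for $R$* if $h\ne0$ and $Q_v$ is nonnegative definite for all $v\in[1/R,1]$. Proposition A.1 shows that, for $R>1$, a certificate exists exactly when $R\le R^*$.

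For a polynomial $\ell$ of degree at most one,

$$E_h(\ell^2k)=k\,Q_\gamma(\ell(y),-\ell')\qquad\text{for (2.4)},\tag{4.3}$$

$$E_h(\ell^2k)=k\,Q_v\bigl(\ell(y),\tfrac12v\,\ell(-\gamma)\bigr),\quad v=\frac{y+1}{y+\gamma},\qquad\text{for (2.5)}.\tag{4.4}$$

The first identity is Leibniz's rule. For the second, write $\ell=\ell'\cdot(y+\gamma)+\ell(-\gamma)$, and note that $E_h$ multiplies $(y+\gamma)^{-2}$, $(y+\gamma)^{-3}$ and $(y+\gamma)^{-4}$ by

$$h(v),\qquad h(v)+\tfrac12vh'(v),\qquad h(v)+vh'(v)+\tfrac16v^2h''(v),$$

respectively.

For $y\ge0$, the index of $Q$ in (4.3) or (4.4) lies in $[1/R,1]$. For $y=0$, it runs through this whole interval as $\gamma$ varies, and the arguments of $Q$ run through $\mathbb R^2$ as $\ell$ varies. Hence a nonzero $h$ is a certificate if and only if $E_hs(0)\ge0$ for all $s\in\mathcal S$. In that case $E_hs\ge0$ on all of $[0,\infty)$.

LEMMA 5. *Let $R\le R^*$, $s\in\mathcal S$ and $y_1\ge0$. If $s'(y_1)=0$ and $s''(y_1)\le0$, then $s(y)<s(y_1)$ for all $y>y_1$.*

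PROOF. By Proposition A.1, there is a certificate $h=v^3-pv^2+bv$ for $R^*$, with $p\ge1$ for (2.4) and $p\ge3/2$ for (2.5). Use the variable $t=y-y_1$ for (2.4) and $t=\log\{(y+1)/(y_1+1)\}$ for (2.5). Then $E_h$ is a positive multiple of

$$-(\partial_t^3+d_2\partial_t^2+d_1\partial_t),$$

where $(d_2,d_1)=(p,b)$ and $(4p-3,\,2-4p+12b)$, respectively. In both cases $d_2>0$.

Regard $f=s(y_1)-s$ as a function of $t$. Then $f(0)=f'(0)=0$, $f''(0)\ge0$, and $F=f'''+d_2f''+d_1f'$ is nonnegative for $t\ge0$. Hence

$$f(t)=f''(0)K(t)+\int_0^tK(t-u)F(u)\,du,\tag{4.5}$$

where $K$ solves the homogeneous equation with $K(0)=K'(0)=0$ and $K''(0)=1$.

We claim that $K(t)>0$ for all $t>0$. If $d_2^2\ge4d_1$, then $K'>0$. Otherwise $K'(t)=e^{-d_2t/2}\sin(\epsilon t)/\epsilon$ for some $\epsilon>0$. The first arch of this function is positive, and the areas of successive arches strictly decrease. So again $K>0$.

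By (4.5), $f\ge0$. If $f(t)=0$ for some $t>0$, then $f''(0)=0$ and $F=0$ on $[0,t]$. This would make $s$ constant on an interval, which is impossible. □

LEMMA 6. *Let $R>R^*$. Then the conditions of Lemma 3 hold with $n=3$ and $y^*=0$, for a function $s_0$ whose mixing measure is supported on the parameter interval with ratio $R^*$.*

PROOF. Every combination $\sum_{j=1}^3c_js^{(j)}(0)$ equals $E_hs(0)$ for a unique $h$. No certificate exists for $R$, so (b) holds.

The same is true for every $R'\in(R^*,R]$. By (3.2), there is a probability measure $\nu$, on the parameter interval with ratio $R'$, for which $s'(0)=s''(0)=s'''(0)=0$. Let $R'\downarrow R^*$ and take a weakly convergent subsequence. The limit defines a function $s_0$ with the same three vanishing derivatives. Lemma 5 gives $M(s_0)=\{0\}$, so (a) holds. Condition (c) holds because $0$ is the left endpoint of $\mathcal Y$. □

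THEOREM 1. *Consider the Poisson model (2.4) on any of the design regions in Example 2.*

(i) *If $\beta_2/\beta_1\le R^*=2.3733\ldots$, then every design is dominated on $\Theta$ by a design supported on $x_0$ and at most one other point.*

(ii) *If $\beta_2/\beta_1>R^*$, then there is an undominated design with three support points.*

PROOF. (i) Let $s\in\mathcal S$. If $s$ had two positive maximizers, the smaller would be interior, and Lemma 5 would give a contradiction. So $M(s)$ contains at most one point other than $0$, and Lemma 1 applies.

(ii) Take $s_0$ from Lemma 6, with mixing measure $\nu_0$, and let $h=v^3-pv^2+bv$ be a certificate for $R^*$. By (4.3),

$$F(y):=E_hs_0(y)=\int e^{-\gamma y}Q_\gamma(\ell_a(y),-a_1)\,d\nu_0.$$

For $(a,\gamma)$ in the support of $\nu_0$, the factor $Q_\gamma(\ell_a(y),-a_1)$ is a polynomial in $y$ of degree at most two, nonnegative on $\mathbb R$. It is not identically zero, because $h(\gamma)>0$ by Proposition A.1. Since $F(0)=0$, it is a positive multiple of $y^2$ for $\nu_0$-almost every $(a,\gamma)$. Thus $F'(0)=0<F''(0)$, which means that

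$$s_0^{(4)}(0)=0,\qquad s_0^{(5)}(0)<0.$$

So (a) of Lemma 3 holds with $n=4$. To check (b), suppose that $\sum_{j=1}^4c_js^{(j)}(0)\ge0$ on $\mathcal S$. For this model, $\mathcal S$ is invariant under all translations of $y$. Hence $\sum_jc_js_0^{(j)}(t)\ge0$ for all real $t$, with equality at $t=0$. The derivative at $t=0$ must vanish, which gives $c_4s_0^{(5)}(0)=0$. So $c_4=0$, and Lemma 6 gives $c_1=c_2=c_3=0$.

Lemma 3 now yields a full $s$ with three maximizers, and Lemma 2 completes the proof. □

For $\beta_1=\beta_2$, part (i) is Theorem 4 of Yang and Stufken (2009).

As an application, consider Bayesian $D$-optimality under any prior with $E|\alpha|<\infty$ and $\beta_2/\beta_1\le R^*$. For weights $\omega$ and $1-\omega$ at $0$ and $y$, the criterion is $\log\{\omega(1-\omega)\}+2\log y-yE\beta$, up to a constant. By Theorem 1, the design with equal weights at $x_0$ and $\max(x_L,\,x_0-2/E\beta)$ is therefore optimal among all designs. Its optimality among two-point designs is known [Atkinson and Woods (2015)]. Idais (2026) checked numerically that it is optimal among all designs on $[0,1]$ when $\beta$ is uniform on $[2,4]$. Theorem 1 proves this for every distribution of $\beta$ on that interval.

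THEOREM 2. *Consider the Michaelis–Menten model (2.5) on any of the design regions in Example 3, with $R$ as in (2.6).*

(i) *If $R\le R^*=1.9408\ldots$, then every design is dominated on $\Theta$ by a design supported on $x_0$ and at most one other point.*

(ii) *If $R>R^*$, then there is an undominated design with two support points, neither of which is $x_0$.*

PROOF. Part (i) follows from Lemmas 1 and 5, as in Theorem 1. For (ii), Lemmas 6 and 3 give a full $s$ with two interior maximizers, and Lemma 2 applies. □

For $\beta_1=\beta_2$, part (i) is Theorem 5 of Yang and Stufken (2009). Since $R<1+x_0/\beta_1$, it holds for every $\beta_2$ as soon as $\beta_1\ge1.063\,x_0$. Dette and Biedermann (2003) found the best two-point designs for the standardized maximin $D$-criterion and characterized when they are optimal among all designs. A particular criterion may tolerate a wider interval than ours, since Theorem 2 covers all criteria at once.

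The next result describes what happens for large regions.

THEOREM 3. *There is an absolute constant $C$ such that, for (2.4) and (2.5), for every $R\ge1$ and every design region in Examples 2 and 3,*

$$\bigl\lfloor\sqrt{R/2}\bigr\rfloor\le N(\Theta)\le C\sqrt R.$$

PROOF. The upper bound is proved in the Appendix. For the lower bound, we may assume that $n=\lfloor\sqrt{R/2}\rfloor\ge1$. Apply Lemma 4 with $t=y$, using case I with $\gamma=u$ for (2.4) and case II with $\gamma=1/u$ for (2.5). In both cases $g_u\in\mathcal S$ whenever $\gamma\in\Theta$.

The ratio $u_n/u_1$ is less than $2n^2$ in case I, and less than $n(n+3)/2\le2n^2$ in case II. Since $2n^2\le R$, we can rescale so that the values of $\gamma$ at the nodes are interior to $\Theta$. Lemma 4 then gives the conditions of Lemma 3, with $2n-1$ in place of $n$. Thus some full $s$ has $n$ maximizers, and Lemma 2 applies. □

It is essential in (2.4) that the slope be bounded away from zero. Suppose that the design region is bounded and that $\eta$ dominates $\xi$ for all $\beta\in[0,\beta_2]$. Then $H(\beta)=\int e^{-\beta y}d(\eta-\xi)$ satisfies $H(0)=0$ and $HH''\ge(H')^2$. The leading Taylor term of $H$ at $0$ would violate this inequality, so $H\equiv0$ and $\eta=\xi$. In this case every design is undominated.

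**5. Application to (2.3).** We first show that the two-point property survives some uncertainty in both parameters.

THEOREM 4. *Consider the logistic or probit model on a closed interval $\mathcal Y$, bounded or not. Every $\theta_0=(\alpha_0,\beta_0)$ with $\beta_0\ne0$ has a compact neighborhood $\Theta$ with $N(\Theta)\le2$.*

PROOF. We use that $(1/\Psi)^{(4)}>0$. For the logistic model, $1/\Psi(c)=2+2\cosh c$. For the probit model, $1/\Psi$ is a product of two Mills ratios,

$$\frac1{\Psi(c)}=\int_0^\infty\!\!\int_0^\infty e^{c(t-u)}e^{-(t^2+u^2)/2}\,dt\,du,$$

and we differentiate under the integral.

Suppose that the theorem fails. By Lemma 1, there are discs shrinking to $\theta_0$, and corresponding functions $s_j$ of the form (3.1), each with at least three maximizers. Normalize their mixing measures to have mass one, and pass to a weakly convergent subsequence. Then $s_j$ converges, with all derivatives on compact sets, to

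$$s(x)=q(x)\Psi(\alpha_0+\beta_0x),$$

where $q\ne0$ is a nonnegative polynomial of degree at most two. The $s_j$ tend to zero at infinity uniformly in $j$. So their maximizers stay bounded, and their maxima $\lambda_j$ tend to $\lambda=\max_{\mathcal Y}s>0$.

The function $G=\lambda/\Psi(\alpha_0+\beta_0x)-q$ is nonnegative on $\mathcal Y$ and has a positive fourth derivative. It thus has at most four zeros, counted with multiplicity.

Choose three maximizers of each $s_j$, and pass to a subsequence along which they converge. An interior maximizer is at least a double zero of $\lambda_j-s_j$, and multiplicities add when zeros merge. If two of the three points were interior for infinitely many $j$, then $G$ would have five zeros. Hence $\mathcal Y=[D_1,D_2]$ is bounded and the zeros of $G$ are $D_1,\bar x,\bar x,D_2$, for some $\bar x\in\mathcal Y$. But then $G$ equals $(x-D_1)(x-\bar x)^2(x-D_2)$ times a positive divided difference. This contradicts $G\ge0$ on $\mathcal Y$. □

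At a single parameter value, the bound of two points is contained in Theorems 1–3 of Yang and Stufken (2009). Those theorems also locate the points, which Theorem 4 does not attempt.

For large regions, the growth is much faster than the length of the region would suggest.

THEOREM 5. *Consider the logistic model on $\mathcal Y=\mathbb R$, with $\Theta$ given by $\mu\in[\mu_1,\mu_2]$ and $\beta\in[\beta_1,\beta_2]\subset(0,\infty)$. Let $L=\beta_2(\mu_2-\mu_1)$ and $\kappa=\beta_2/\beta_1$. Then*

$$\lfloor e^{L/4}\rfloor-1\le N(\Theta)\le C_\kappa e^{L/4},$$

*where $C_\kappa$ depends only on an upper bound for $\kappa$.*

PROOF. The upper bound is proved in the Appendix. After an affine change of $x$, we have $\beta_2=1$ and $\mu\in[-L/2,L/2]$. We may assume that $n=\lfloor e^{L/4}\rfloor-1\ge1$. With $t=e^{-x}-1$ and $e^\mu=u/(1-u)$,

$$\Psi(x-\mu)=u(1-u)\,g_u(t),$$

where $g_u$ is as in case III.

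The nodes in that case are symmetric about $1/2$ and satisfy $(1-u_i)/u_i<n(n+1)\le e^{L/2}$. The corresponding values of $\mu$ therefore lie in $(-L/2,L/2)$. The conditions of Lemma 3 at an interior point are unaffected by the change of variable from $t$ to $x$. By Lemma 4, they hold at $x=0$ with $2n-1$ in place of $n$. Lemmas 3 and 2 give an undominated design with $n$ support points. □

Braess and Dette (2007) showed that the support of Bayesian $D$-optimal designs in the one-parameter logistic model is unbounded as the prior spreads out. Theorems 3 and 5 concern the worst case over criteria, and give matching upper and lower bounds for it. The exponential rate contrasts with a known result for Gaussian kernels. A mixture of unit-variance normal densities with means in an interval of length $L$ has at most of order $L^2$ modes, and this order is attained [Dytso et al. (2020), Kashyap and Krishnapur (2020), Polyanskiy and Wu (2020)].

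**6. Discussion.** Under the conditions of Theorem 1(i) or 2(i), any Bayesian or maximin problem whose criterion respects the Loewner ordering reduces to the choice of one point and one weight. Domination is preserved when the same information matrix is added to both sides. The reduction therefore also applies to a later stage of a multi-stage experiment, with $\Theta$ taken to be a confidence region from the earlier stages.

The undominated designs that we constructed are optimal for Bayesian criteria of a familiar form. Let $s$ be full, and let $\xi$ have at least two support points, all in $M(s)$. Normalize $\nu$ in (3.1) to have mass one. Let $\Pi$ be its marginal on $\Theta$, and let $V(\theta)$ be the conditional mean of $aa^T$. For designs $\eta$ with at least two points, consider the linear criterion $\Lambda(\eta)=\int\operatorname{tr}(C_\xi VC_\xi C_\eta^{-1})\,d\Pi$. Then

$$\Lambda(\eta)-\Lambda(\xi)=\int\operatorname{tr}\{V(C_\xi-C_\eta)C_\eta^{-1}(C_\xi-C_\eta)\}\,d\Pi+\int s\,d(\xi-\eta).$$

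Both terms are nonnegative. Since $s$ is full, the first vanishes only if $C_\eta=C_\xi$ on $\Theta$. So $\xi$ is the unique minimizer. The thresholds and orders of growth thus cannot be improved by restricting attention to Bayesian linear criteria with parameter-dependent weight matrices.

Our lower bounds concern exact domination. They do not say that designs with fewer points lose much efficiency. We have also not determined the largest region in Theorem 4, the order of growth for the probit model, or the ratio at which the Michaelis–Menten model first needs a third point.

## APPENDIX

PROPOSITION A.1. *Let $\rho\in\{1,2/3\}$ and $R>1$. A certificate for $R$ exists if and only if $R\le R^*$. Every certificate is a positive multiple of $v^3-pv^2+bv$ with $b>p^2/4$ and $p\ge(4-3\rho)/(2-\rho)$.*

PROOF. Put $G=\rho hh''-(h')^2$. Suppose that a nonconstant $h$ has only real zeros $z_i$. Wherever $h\ne0$,

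$$(h')^2-hh''=h^2\sum_i(v-z_i)^{-2}>0,$$

and so $G<0$ there. A certificate must therefore have nonreal zeros. Being nonnegative on $[1/R,1]$, it is a positive multiple of $v^3-pv^2+bv$ with $b>p^2/4$.

For $h=v^3-pv^2+bv$, expansion gives $G(v)=-v^2W(b/v,v)$, where

$$W(u,v)=\{u+3(1-\rho)v-(2-\rho)p\}^2+\rho(3v-p)\{(4-3\rho)v-(2-\rho)p\}.\tag{A.1}$$

If $v>0$ and $G(v)\ge0$, it follows that $p>0$ and $p/3\le v\le(2-\rho)p/(4-3\rho)$. Taking $v=1$ gives the stated bound on $p$.

Rescaling $v$ preserves the ratio of an interval and the sign of $G$. So we now take $p=1$ and allow any interval of ratio $R$. Let $\mathcal E$ be the filled ellipse $\{W\le0\}$, on which $1/3\le v\le1$. We claim that a certificate for $R$ exists if and only if

$$(u,v)\in\mathcal E\quad\text{and}\quad(Ru,v/R)\in\mathcal E\qquad\text{for some }(u,v).\tag{A.2}$$

Necessity follows by evaluating $G$ at the ends of the interval.

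Conversely, assume (A.2) and let $b=uv$, so that $G\ge0$ at $v/R$ and at $v$. If $b\le1/4$, then $h$ has only real zeros, and both points would have to be double zeros of $h$. This is impossible for a cubic. So $b>1/4$ and $h>0$ on $(0,\infty)$. Moreover,

$$G'''(t)=-24(3-2\rho)(3t-1),\qquad G'(1/3)=2\rho(b-2/9)>0.$$

Thus $G'$ is concave on $[1/3,\infty)$ and starts positive, so $G$ first increases and then decreases. Hence $G\ge0$ on $[v/R,v]$, which proves the claim.

Condition (A.2) holds for $R$ close to $1$. By compactness, there is a largest $R$ for which it holds, and a certificate for that ratio is also one for every smaller ratio. It remains to identify this largest $R$.

At that ratio, the two ellipses defined by (A.2) meet. Their interiors are disjoint, since otherwise $R$ could be increased. So they are tangent. Let $B_1$ and $B_R$ be the symmetric $3\times3$ matrices of $W(u,v)$ and $W(Ru,v/R)$ in the coordinates $(u,v,1)$. At the point of contact $z$ we have $(\lambda_0B_1+B_R)z=0$ for some $\lambda_0$, and $z^TB_1z=0$. The adjugate of $\lambda_0B_1+B_R$ is a multiple of $zz^T$, so $\lambda_0$ is a multiple root of

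$$\frac{\det(\lambda B_1+B_R)}{|\det B_1|}=-\lambda^3+T(R)\lambda^2+T(1/R)\lambda-1.$$

With $S=T(R)+T(1/R)$ and $P=T(R)T(1/R)$, the discriminant of this cubic is

$$P^2+4S(S^2-3P)+18P-27.\tag{A.3}$$

Put $\tau=(R-1)^2/R$. For $\rho=1$ we have $W=u^2+3v^2-2u-4v+2$, and

$$T(R)=2R^2-6R+6-8R^{-1}+3R^{-2},$$

$$S=5\tau^2+6\tau-6,\qquad P=6\tau^4+14\tau^3-6\tau^2-18\tau+9.$$

Then (A.3) equals $12\tau^3(\tau+2)(3\tau^4+8\tau^3+6\tau^2-9)$.

For $\rho=2/3$ we have $3W=3u^2+6uv+15v^2-8u-20v+8$, and

$$T(R)=5R^2-20R+32-30R^{-1}+10R^{-2},$$

$$S=15\tau^2+10\tau-6,\qquad P=50\tau^4+50\tau^3-20\tau^2-30\tau+9.$$

Then (A.3) equals $100\tau^3(25\tau^5+50\tau^4+50\tau^3+70\tau^2+22\tau-32)$.

Since $\tau>0$, it satisfies (4.1) or (4.2), respectively. Hence the largest ratio is $R^*$. □

The upper bounds rest on Jensen's formula. It was used to count support points by Dytso et al. (2020) and Polyanskiy and Wu (2020). The two-scale argument that we use for (2.4) is in the spirit of Borwein, Erdélyi and Kós (1999).

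PROPOSITION A.2. *Let $f$ be analytic in $U=\{|w-1|<1\}$, with $|f(1)|\ge1$ and $|f(w)|\le C_0(\operatorname{Re}w)^{-12}$. There is a constant $C$, depending only on $C_0$, such that for $0<\epsilon\le1$:*

(i) *$f$ has at most $C/\epsilon$ zeros in $[\epsilon,1]$;*

(ii) *some $w_0\in U$ satisfies $|w_0|\le2\epsilon$ and $\log|f(w_0)|\ge-C/\epsilon$.*

PROOF. On the circle $w=1-re^{it}$, $r<1$, we have $\operatorname{Re}w\ge(1-\cos t)/2$. So the mean of $\log^+|f|$ over this circle is at most a constant $C_1$, uniformly in $r$. Jensen's formula, with $r\uparrow1$, gives

$$\sum_jw_j\le\sum_j\log\frac1{1-w_j}\le C_1$$

for the zeros $w_j\in(0,1)$. This proves (i).

The mean of $\log|f|$ is nonnegative, so the mean of $\log^-|f|$ is also at most $C_1$. For (ii), apply this to the arc $|t|\le\epsilon$ of the circle with $r=1-\epsilon$. On that arc $|w|\le2\epsilon$. □

We need a way to bound $s$ at complex points. Let $J$ be a real interval of length $r$, and let $z\in\mathbb C$ be at distance $d$ from $J$. Every real polynomial $\ell$ of degree at most one satisfies $|\ell(z)|^2\le C(1+d/r)^2r^{-1}\int_J\ell^2$. Consequently, if $|k(z,\theta)|\le Hk(t,\theta)$ for all $t\in J$ and $\theta\in\Theta$, then

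$$|s(z)|\le C(1+d/r)^2H\max_Js.\tag{A.4}$$

Here and below, $C$ is an absolute constant that may change from line to line.

PROOF OF THE UPPER BOUND IN THEOREM 3. By Lemma 1, it suffices to bound the size of $M(s)$. This time we scale so that $\Theta=[1,R]$ for (2.4) and $\Theta=[1/R,1]$ for (2.5). Normalize so that $\max_{[0,\infty)}s=1$, and let $\lambda=\max_{\mathcal Y}s$.

For $y\ge1$, (A.4) with $J=[0,1]$ gives $s(y)\le Cy^2e^{-y}$ for (2.4) and $s(y)\le Cy^{-2}$ for (2.5). Hence $s\le1/4$ on $[\bar y,\infty)$ for an absolute constant $\bar y$.

If $\lambda>1/2$, put $y_1=\bar y$. Otherwise let $y_1\ge0$ be a point with $s(y_1)=1$, which then lies to the right of $\mathcal Y$. In both cases

$$0<y_1\le\bar y,\qquad M(s)\subset[0,y_1],\qquad|s(y_1)-\lambda|\ge1/4.$$

*Model (2.4).* Let $f(w)=4\{s(y_1w)-\lambda\}$, an entire function, and let $\epsilon=R^{-1/2}$. For $w\in U$, apply (A.4) with $z=y_1w$, $J=[0,\operatorname{Re}z]$ and $H=1$. This gives $|f(w)|\le C(\operatorname{Re}w)^{-2}$. Since $\operatorname{Re}w<2$ on $U$, Proposition A.2 applies. Thus $f$ has at most $C\sqrt R$ zeros in $[\epsilon,1]$, and $\log|f(w_0)|\ge-C\sqrt R$ at some point with $|w_0|\le2\epsilon$.

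For $|w|\le8\epsilon$, apply (A.4) with $J=[0,y_1\epsilon]$ and $H=e^{9Ry_1\epsilon}$. This gives $\log|f(w)|\le C\sqrt R$. The interval $[0,\epsilon]$ lies within distance $3\epsilon$ of $w_0$. Jensen's formula on the disc $|w-w_0|\le6\epsilon$ therefore shows that it contains at most $C\sqrt R$ zeros of $f$. Together, the two counts bound the size of $M(s)$.

*Model (2.5).* For $w\in U$, put $Z=(y_1+\gamma_1)w^2$, $z=Z-\gamma_1$ and $f(w)=4\{s(z)-\lambda\}$. Since $Z\notin(-\infty,0]$, the function $f$ is analytic in $U$.

Let $r=\max(|Z|,\gamma_1)$ and $J=[r,2r]$. Then $z$ is within distance $3r$ of $J$, and $r/|Z|\le4(\operatorname{Re}w)^{-2}$. For $t\in J$ and $\delta=\gamma-\gamma_1\ge0$,

$$|z+\gamma|\ge(|Z|+\delta)\cos(\arg w)\ge\tfrac12(|Z|+\delta)\operatorname{Re}w,\qquad t+\gamma\le\frac{3r}{|Z|}(|Z|+\delta).$$

So (A.4) holds with $H=C(\operatorname{Re}w)^{-12}$, and Proposition A.2 applies. The points of $M(s)$ correspond to zeros of $f$ in $[\epsilon,1]$, where $\epsilon=(1+Ry_1)^{-1/2}$. There are thus at most $C\sqrt R$ of them. □

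PROOF OF THE UPPER BOUND IN THEOREM 5. Take $\beta_2=1$, $\mu\in[-L/2,L/2]$ and $\max_{\mathbb R}s=1$. For real $c$ and $|b|<\pi$, the logistic weight satisfies

$$\tfrac14e^{-|c|}\le\Psi(c)\le e^{-|c|},\qquad|\Psi'(c)|\le\Psi(c),\qquad|\Psi(c+ib)|\le\frac{\Psi(c)}{\cos^2(b/2)}.$$

For $x\ge L/2+1$, apply (A.4) with $J=[L/2,L/2+1]$ and $H=4e^{-(x-L/2-1)/\kappa}$. It follows that $s\le1/2$ on $[x_1,\infty)$, where $x_1=L/2+c_\kappa$ and $c_\kappa>0$ depends only on an upper bound for $\kappa$.

For $w\in U$, put $z=x_1+2\log w$ and $f(w)=2\{s(z)-1\}$. Then $|\operatorname{Im}z|<\pi$, so $f$ is analytic in $U$. Also $|f(1)|\ge1$ and $\cos(\operatorname{Im}z/2)\ge\operatorname{Re}w/2$. Apply (A.4) with $J=[\operatorname{Re}z,\operatorname{Re}z+1]$ and $H=e/\cos^2(\operatorname{Im}z/2)$. This gives $|f(w)|\le C(\operatorname{Re}w)^{-2}$.

The nonnegative maximizers of $s$ correspond to zeros of $f$ in $[e^{-x_1/2},1]$. By Proposition A.2, there are at most $Ce^{c_\kappa/2}e^{L/4}$ of them. Reflection gives the same bound for the negative maximizers, and Lemma 1 completes the proof. □

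## REFERENCES

ATKINSON, A. C. and WOODS, D. C. (2015). Designs for generalized linear models. In *Handbook of Design and Analysis of Experiments* 471–514. Chapman & Hall/CRC, Boca Raton.

BORWEIN, P., ERDÉLYI, T. and KÓS, G. (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* **79** 22–46.

BRAESS, D. and DETTE, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* **35** 772–792.

CHALONER, K. (1993). A note on optimal Bayesian design for nonlinear problems. *J. Statist. Plann. Inference* **37** 229–235.

DETTE, H. and BIEDERMANN, S. (2003). Robust and efficient designs for the Michaelis–Menten model. *J. Amer. Statist. Assoc.* **98** 679–686.

DETTE, H. and MELAS, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. *Ann. Statist.* **39** 1266–1281.

DETTE, H. and NEUGEBAUER, H.-M. (1996). Bayesian optimal one point designs for one parameter nonlinear models. *J. Statist. Plann. Inference* **52** 17–31.

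DETTE, H. and SCHORNING, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. *Ann. Statist.* **41** 1260–1267.

DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

IDAIS, O. (2026). On the robustness of locally D-optimal designs under parameter uncertainty in single-factor generalized linear models. arXiv:2611.11785.

KASHYAP, N. and KRISHNAPUR, M. (2020). How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580.

POLYANSKIY, Y. and WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

PUKELSHEIM, F. (1993). *Optimal Design of Experiments.* Wiley, New York.

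SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

YANG, M. (2010). On the de la Garza phenomenon. *Ann. Statist.* **38** 2499–2524.

YANG, M. and STUFKEN, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. *Ann. Statist.* **37** 518–541.

YANG, M. and STUFKEN, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. *Ann. Statist.* **40** 1665–1681.
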